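\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\vp}{\bm{p}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vd}{\bm{\delta}}

\begin{document}

\title{Perturbed Pricing Without the Design Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton and Zhang showed that certainty equivalent pricing with a small random perturbation has regret $\Oh(\sqrt{T}\log T)$ almost surely. We give a short, self-contained proof of their theorem. A single scalar exponential moment bound replaces both their eigenvalue analysis and their use of self-normalized martingales.
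\end{abstract}

\section{Introduction}

A seller who does not know the demand for a product can fit a model to past sales and charge the price that the fitted model recommends. Left alone, this rule may stop varying its prices before the model has been learned. A natural remedy is to add a little noise to each price. \citet{WZ} proved that this remedy gives nearly optimal regret for generalized linear demand, with several prices and with contextual information.

Their proof follows the classical plan for adaptive regression. First, the estimation error is bounded in terms of the smallest eigenvalue of the design matrix, by a lemma of \citet{LW}. Second, that eigenvalue is bounded below. The second step takes most of the work: it uses a new inequality for Schur complements and two concentration bounds for random matrices.

In this article we show that neither step is needed. It is enough to look at the slope of the quasi-likelihood in one direction at a time. This slope is bounded by a sum of scalar terms, and the perturbation gives each term a negative drift. The drift confines the estimator to a small ball around the true parameter.

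\subsection{Overview}

The setting and the argument are outlined here. Precise statements follow in Sections~\ref{sec:setup} and~\ref{sec:result}.

\smallskip
\noindent\textbf{Model.}
In period $t$ the seller sees a context $\vc_t$, posts prices $\vp_t$, and observes the demand $y_t=\mu(\vb_0^\top\vx_t)+\varepsilon_t$, where $\vx_t=(\vp_t,\vc_t)$. The parameter $\vb_0$ is unknown.

\smallskip
\noindent\textbf{Pricing.}
The seller finds the best price for the maximum quasi-likelihood estimate $\hat\vb_{t-1}$ and adds $\alpha_t\vu_t$ to it. Here $\vu_t$ is independent noise and $\alpha_t=t^{-\eta}$.

\smallskip
\noindent\textbf{Results.}
The proof rests on the process
\begin{equation}\label{eq:S}
S_t(\vv)=\sum_{s=1}^t\big(\varepsilon_s-\vv^\top\vx_s\big)\,\vv^\top\vx_s ,\qquad \vv\in\R^d .
\end{equation}
We show that, almost surely and for large $t$,
\[
S_t(\vv)\le K_1\log t-K_2\|\vv\|^2\sum_{s=1}^t\alpha_s^2\qquad\text{whenever }\|\vv\|\le1 .
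\]
After rescaling, $S_t$ dominates the outward slope of the quasi-likelihood near $\vb_0$. That slope vanishes at $\hat\vb_t$, and so $\|\hat\vb_t-\vb_0\|^2=\Oh(\log t/\sum_{s\le t}\alpha_s^2)$. Summing over $t$ gives the regret bound.

\subsection{Contributions}

Our contribution is the proof; the regret bound is that of \citet{WZ}. The proof of Theorem~\ref{thm:main} uses no matrix inverse, eigenvalue bound, matrix concentration inequality, self-normalized bound or implicit function theorem. Its probabilistic tools are Markov's inequality, the Borel--Cantelli lemma and, for the realized rewards, the Azuma--Hoeffding inequality.

The argument also gives a little more. The estimates need not be assumed bounded, their eventual existence is proved, and the contexts need not be centered or independent. The eigenvalue bound of Walton and Zhang becomes a one-line consequence: it is the case $\varepsilon_s\equiv0$ of the inequality above.

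\section{Related Work}

We describe other analyses of perturbed prices, and then the sources of the ideas that we use.

\paragraph{Random Price Perturbations.}
The policy goes back to \citet{LB}. \citet{NSW} use random price shocks to handle misspecified demand. \citet{GP} and \citet{XW} combine shocks with online Newton updates and bound the expected regret for adversarial contexts. Their models and estimators differ from the ones here, and their proofs rest on regret analyses of the online update. The one-period variance computation in our Lemma~\ref{lem:var} is of the same kind as that of \citet{XW}.

\paragraph{Design Matrices.}
The shortest route to the theorem that we know from published tools keeps the classical plan. It feeds a one-period variance bound into the matrix Chernoff inequality for adapted sequences \citep{Tropp}, whose proof uses Lieb's concavity theorem. It then applies a self-normalized bound \citep{LW,APS}. Alternatively, the eigenvalue can itself be controlled by a self-normalized bound, as \citet{JP} do in linear quadratic control. Proposition~\ref{prop:S} does the work of both steps, and it is proved from first principles.

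\paragraph{Square Loss and Offset Processes.}
Our closest predecessor in method is \citet[Section~4]{ADKLS}. For a finite class of regressors in a contextual bandit, they use the fact that the variance of the excess square loss is at most a multiple of its mean. We apply that principle to \eqref{eq:S}, which is an offset process in the sense of \citet{LRS}. To pass from one direction to all directions we use the volume argument of \citet{BK}; see also \citet{HAK}. Locating a root of the likelihood equation from the sign of the slope on a sphere is classical \citep{AS,FK}. So is the stability of a maximizer under quadratic growth \citep[Section~4.4]{BS}. We claim none of these devices as new, only their use to remove the design matrix from this proof.

\section{Problem Formulation}\label{sec:setup}

The model is that of \citet{WZ}. We include the conditions that appear only in their proofs, and point these out as they arise. All norms are Euclidean.

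\subsection{Model and assumptions}

\emph{Revenue Optimization.}
Let $\mathcal P\subset\R^m$ be a bounded, open, convex set of prices and $\mathcal C\subset\R^{d-m}$ a bounded set of contexts. For $\vx=(\vp,\vc)$, the expected revenue $r(\vx;\vb)=r(\vp,\vc;\vb)$ is twice continuously differentiable in $(\vx,\vb)$. For each $\vc\in\mathcal C$, the function $r(\cdot,\vc;\vb_0)$ has a unique maximizer $\vp^\star(\vc)$ on the closure $\overline{\mathcal P}$, and this maximizer lies in $\mathcal P$. One of the following holds.\footnote{Walton and Zhang treat $\mathcal P$ as open for the first-order condition and as compact when bounding derivatives; an interior maximizer that is unique on $\overline{\mathcal P}$ expresses both uses. Their A1a says ``positive definite'', which is a sign slip at a maximum.}
\begin{itemize}
\item[A1a.] $\mathcal C$ is finite, and each $r(\cdot,\vc;\vb_0)$ has a negative definite Hessian at $\vp^\star(\vc)$.
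\item[A1b.] $r(\cdot,\vc;\vb_0)$ is strongly concave on $\mathcal P$, uniformly in $\vc\in\mathcal C$.
\end{itemize}

\noindent\emph{Learning Model.}
Let $\F_t$ be the $\sigma$-field of everything that has happened by the end of period $t$. The response is
\[
y_t=\mu(\vb_0^\top\vx_t)+\varepsilon_t,\qquad \E[\varepsilon_t\mid\F_{t-1},\vx_t]=0,\qquad|\varepsilon_t|\le\varepsilon_{\max},
\]
where $\mu$ is increasing and continuously differentiable.\footnote{Walton and Zhang assume bounded noise, and later also list a conditional moment condition of order $\gamma>2$. Appendix~\ref{app:moments} shows that the theorem holds under that condition alone.} The estimate $\hat\vb_t$ is a solution of
\begin{equation}\label{eq:mqle}
\sum_{s=1}^t\vx_s\big(y_s-\mu(\vb^\top\vx_s)\big)=\bm 0
\end{equation}
if there is one, and is otherwise any $\F_t$-measurable value. We make two further assumptions.
\begin{itemize}
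\item[A2.] With probability $1$, $\inf_t\dot\mu(\vb_0^\top\vx_t)>0$.
\item[A3.] For some $\nu>0$ and all $t$, $\E[\vc_t\vc_t^\top\mid\F_{t-1}]\succeq\nu I$.
\end{itemize}
Our A2 is implied by that of Walton and Zhang, who bound $\dot\mu$ below over a whole ball of parameters. It is automatic for linear and logistic demand. Assumption A3 is implied by the condition used in the proof of their Proposition~2, namely that contexts are i.i.d.\ with a positive definite covariance matrix. Some such condition is necessary: if $\vc_t\equiv\bm0$, the data say nothing about the context coefficients, on which $r$ may depend.

\medskip
\noindent\emph{Time and Regret.}
Let $r_t$ be the reward received at $\vx_t$, and let $r_t^\star$ be the reward at $\vx_t^\star=(\vp^\star(\vc_t),\vc_t)$. Given $\F_{t-1}$ and their respective inputs, these have means $r(\vx_t;\vb_0)$ and $r(\vx^\star_t;\vb_0)$. As in Lemma~2 of \citet{WZ}, both are bounded in absolute value by a constant $r_{\max}$. The regret is
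\[
\Rg(T)=\sum_{t=1}^T(r_t^\star-r_t).
\]

\subsection{Perturbed Certainty Equivalent Pricing}

Let $\vp_{ce}(\vc;\vb)$ be a measurably chosen maximizer of $r(\cdot,\vc;\vb)$ on $\overline{\mathcal P}$. Starting from any $\hat\vb_0$, the policy posts
\begin{equation}\label{eq:policy}
\vp_t=\hat\vp_t+\alpha_t\vu_t,\qquad\hat\vp_t=\vp_{ce}(\vc_t;\hat\vb_{t-1}),\qquad\alpha_t=t^{-\eta}.
\end{equation}
The vectors $\vu_t$ are i.i.d., with mean zero and $\|\vu_t\|\le u_{\max}$, and $\vu_t$ is independent of $(\F_{t-1},\vc_t)$. Their covariance matrix is positive definite. After reducing $\nu$, we may assume that $\E[\vu_t\vu_t^\top]\succeq\nu I$.

\section{Main Result}\label{sec:result}

The following is Theorem~1 of \citet{WZ}, who state it for $\eta\in[1/4,1/2)$. We prove it in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume A1a or A1b, together with A2 and A3, and let $\eta\in[0,1/2)$. With probability $1$, the policy \eqref{eq:policy} satisfies
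\[
\Rg(T)=\Oh\bigg(\sqrt{T\log T}+T^{1-2\eta}+\sum_{t=1}^T\frac{\log t}{t^{1-2\eta}}\bigg).
\]
In particular, $\Rg(T)=\Oh(\sqrt T\log T)$ when $\eta=1/4$.
\end{theorem}

\subsection{Additional Notation}

We write $\E_{t-1}$ for expectation given $\F_{t-1}$, and $B$ for the closed unit ball of $\R^d$. Let $\mathcal P'$ be a compact convex set containing $\mathcal P$ and every price that can be posted, and let $x_{\max}$ be a deterministic bound on $\|\vx_t\|$. Finally, put
\begin{equation}\label{eq:A}
A_t=\sum_{s=1}^t\alpha_s^2,\qquad\text{so that}\qquad t^{1-2\eta}\le A_t\le\frac{t^{1-2\eta}}{1-2\eta}\quad\text{and}\quad A_t\le t .
\end{equation}

\subsection{Key Additional Results}

The theorem follows from two lemmas and two propositions, all proved in Appendix~\ref{app:additional}. The first lemma is deterministic. It says that lost revenue is quadratic in the perturbation and in the estimation error.

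\begin{lemma}\label{lem:rev}
There are $K_0,\rho_0>0$ such that, for $\vc\in\mathcal C$, $\vp\in\mathcal P'$ and $\|\vb-\vb_0\|\le\rho_0$,
\[
\big|r(\vp^\star(\vc),\vc;\vb_0)-r(\vp,\vc;\vb_0)\big|\le K_0\big(\|\vp-\vp_{ce}(\vc;\vb)\|^2+\|\vb-\vb_0\|^2\big).
\]
\end{lemma}

The second lemma says that, on average, each period explores every direction.

\begin{lemma}\label{lem:var}
There is $k>0$ such that $\E_{t-1}(\vv^\top\vx_t)^2\ge k\alpha_t^2\|\vv\|^2$ for all $t$ and all $\vv\in\R^d$.
\end{lemma}

The next proposition is the main step. It accumulates Lemma~\ref{lem:var} over time and absorbs the demand noise in the same calculation.

\begin{proposition}\label{prop:S}
Let $(\varepsilon_t)$ be any uniformly bounded adapted sequence with $\E[\varepsilon_t\mid\F_{t-1},\vx_t]=0$, and define $S_t$ by \eqref{eq:S}. There are $K_1,K_2>0$ such that, with probability $1$, for all large $t$,
\begin{equation}\label{eq:key}
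S_t(\vv)\le K_1\log t-K_2A_t\|\vv\|^2\qquad\text{for every }\vv\in B .
\end{equation}
\end{proposition}

The rate of estimation follows from \eqref{eq:key} by a deterministic argument.

\begin{proposition}\label{prop:beta}
With probability $1$, equation \eqref{eq:mqle} has a solution for all large $t$, and
\[
\|\hat\vb_t-\vb_0\|^2=\Oh(\log t/A_t).
\]
\end{proposition}

Walton and Zhang remark that their theorem also holds whenever an error bound in terms of $\lambda_{\min}(t)$, the smallest eigenvalue of $V_t=\sum_{s\le t}\vx_s\vx_s^\top$, is available. We recover this version too.

\begin{corollary}\label{cor:eig}
Under A3, for any adapted estimates used in \eqref{eq:policy}, $\lambda_{\min}(t)=\Omega(A_t)$ with probability $1$. Hence the bound of Theorem~\ref{thm:main} holds under A1a or A1b, and A3, for any estimates such that $\|\hat\vb_t-\vb_0\|^2=\Oh(\log t/\lambda_{\min}(t))$ almost surely.
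\end{corollary}

\section{Discussion and Conclusions}

The usual analysis of perturbed pricing proves that the design matrix is large, and separately that the noise is small relative to it. For the regret only the combination matters, and the combination is the scalar process $S_t$. Each increment of $S_t$ has a second moment bounded by a multiple of its downward drift, so one exponential moment controls it.

The policy enters Propositions~\ref{prop:S} and~\ref{prop:beta} only through Lemma~\ref{lem:var} and the bound on $\|\vx_t\|$. They therefore hold for any rule that chooses a bounded price before the perturbation is drawn. We have not tried to improve the factor $\log T$, which here comes from the volume of a ball of radius $1/t$.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

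\bibitem[Agarwal et~al.(2012)]{ADKLS}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012. arXiv:1202.1334.

\bibitem[Aitchison and Silvey(1958)]{AS}
J.~Aitchison and S.~D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics}, 29:813--828, 1958.

\bibitem[Blum and Kalai(1999)]{BK}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Bonnans and Shapiro(2000)]{BS}
J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Fahrmeir and Kaufmann(1985)]{FK}
L.~Fahrmeir and H.~Kaufmann. Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Annals of Statistics}, 13:342--368, 1985.

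\bibitem[Goyal and Perivier(2021)]{GP}
V.~Goyal and N.~Perivier. Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018, 2021.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hazan et~al.(2007)]{HAK}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Jedra and Proutiere(2021)]{JP}
Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. arXiv:2109.14429, 2021.

\bibitem[Lai and Wei(1982)]{LW}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

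\bibitem[Lobo and Boyd(2003)]{LB}
M.~S. Lobo and S.~Boyd. Pricing and learning with uncertain demand. In \emph{INFORMS Revenue Management Conference}, 2003.

\bibitem[Nambiar et~al.(2019)]{NSW}
M.~Nambiar, D.~Simchi-Levi, and H.~Wang. Dynamic learning and pricing with model misspecification. \emph{Management Science}, 65:4980--5000, 2019.

\bibitem[Tropp(2011)]{Tropp}
J.~A. Tropp. User-friendly tail bounds for matrix martingales. Technical report, California Institute of Technology, 2011.

\bibitem[Walton and Zhang(2020)]{WZ}
N.~Walton and Y.~Zhang. Perturbed pricing. arXiv:2010.12300, 2020.

\bibitem[Xu and Wang(2024)]{XW}
J.~Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. In \emph{ICML}, 2024. arXiv:2312.15999.

\end{thebibliography}

\appendix

\section{Proof of Main Result}\label{app:main}

We use the Azuma--Hoeffding inequality: if $D_1,\dots,D_T$ are martingale differences with $|D_t|\le b$, then $\mathbb P(|\sum_tD_t|\ge z)\le2\exp(-z^2/(2b^2T))$.

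\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_t=r(\vx_t^\star;\vb_0)-r(\vx_t;\vb_0)$. The variables $r_t^\star-r_t-\Delta_t$ are martingale differences bounded by $4r_{\max}$. Their sum up to time $T$ therefore exceeds $8r_{\max}\sqrt{T\log T}$ in absolute value with probability at most $2T^{-2}$. By the Borel--Cantelli lemma, almost surely,
\[
\Rg(T)=\sum_{t=1}^T\Delta_t+\Oh\big(\sqrt{T\log T}\big).
\]
By Proposition~\ref{prop:beta} and \eqref{eq:A}, $\hat\vb_t\to\vb_0$. So Lemma~\ref{lem:rev} applies for all large $t$, and gives
\[
|\Delta_t|\le K_0\big(u_{\max}^2\alpha_t^2+\|\hat\vb_{t-1}-\vb_0\|^2\big)=\Oh\Big(t^{-2\eta}+\frac{\log t}{t^{1-2\eta}}\Big).
\]
The finitely many earlier terms contribute $\Oh(1)$, and summing gives the first bound. For $\eta=1/4$ we have $\sum_{t\le T}t^{-1/2}\log t\le2\sqrt T\log T$, which gives the second.
\end{proof}

\section{Proofs of Additional Results}\label{app:additional}

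\subsection{Proof of Lemma~\ref{lem:rev}}

\begin{proof}
Write $f=r(\cdot,\vc;\vb_0)$, $\vp^\star=\vp^\star(\vc)$ and $\hat\vp=\vp_{ce}(\vc;\vb)$. Since $\vp^\star$ is interior, $\nabla f(\vp^\star)=\bm0$. There is $k_0>0$, not depending on $\vc$, such that
\[
f(\vp^\star)-f(\bm q)\ge k_0\|\bm q-\vp^\star\|^2\qquad\text{for all }\bm q\in\overline{\mathcal P}.
\]
Under A1b this is strong concavity. Under A1a it holds near $\vp^\star$ by the Hessian condition and elsewhere by uniqueness and compactness, and there are only finitely many contexts.

By compactness, for some $\rho_0>0$ the Hessian of $r$ has norm at most some $k_1$ whenever $\vp\in\mathcal P'$, $\vc\in\overline{\mathcal C}$ and $\|\vb-\vb_0\|\le\rho_0$. The function $h=f-r(\cdot,\vc;\vb)$ then has gradient of norm at most $k_1\|\vb-\vb_0\|$ on $\mathcal P'$. Because $\hat\vp$ maximizes $f-h$,
\[
k_0\|\hat\vp-\vp^\star\|^2\le f(\vp^\star)-f(\hat\vp)\le h(\vp^\star)-h(\hat\vp)\le k_1\|\vb-\vb_0\|\,\|\hat\vp-\vp^\star\| .
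\]
Thus $\|\hat\vp-\vp^\star\|\le(k_1/k_0)\|\vb-\vb_0\|$. Taylor's theorem now finishes the proof:
\[
|f(\vp^\star)-f(\vp)|\le\tfrac12k_1\|\vp-\vp^\star\|^2\le k_1\|\vp-\hat\vp\|^2+k_1\|\hat\vp-\vp^\star\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Split $\vv=(\bm a,\bm b)$ into its price and context parts, and let $q=\E_{t-1}(\vv^\top\vx_t)^2$. We have
\[
\vv^\top\vx_t=(\bm a^\top\hat\vp_t+\bm b^\top\vc_t)+\alpha_t\bm a^\top\vu_t .
\]
The last term has mean zero and is independent of $(\F_{t-1},\vc_t)$. So the cross term in $q$ vanishes, and $\nu\alpha_t^2\|\bm a\|^2\le q$. Next, $\bm b^\top\vc_t=\vv^\top\vx_t-\bm a^\top\vp_t$, so A3 gives $\nu\|\bm b\|^2\le2q+2x_{\max}^2\|\bm a\|^2$. Since $\alpha_t\le1$, these two inequalities yield
\[
\nu\alpha_t^2\|\vv\|^2\le\big(3+2x_{\max}^2/\nu\big)\,q .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:S}}

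\begin{proof}
Let $M=\varepsilon_{\max}+x_{\max}$ and $\theta=1/(2M^2)$, and define
\[
F_t(\vv)=S_t(\vv)+\tfrac12kA_t\|\vv\|^2 .
\]

\emph{One direction.} Fix $\vv\in B$. Put $w_s=\vv^\top\vx_s$ and $\xi_s=(\varepsilon_s-w_s)w_s$. Then
\[
\E_{s-1}\xi_s=-\E_{s-1}w_s^2\qquad\text{and}\qquad|\xi_s|\le M|w_s|\le M^2 .
\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, and then Lemma~\ref{lem:var}, we obtain
\[
\E_{s-1}e^{\theta\xi_s}\le1-(\theta-\theta^2M^2)\,\E_{s-1}w_s^2=1-\tfrac12\theta\,\E_{s-1}w_s^2\le\exp\big(-\tfrac12\theta k\alpha_s^2\|\vv\|^2\big).
\]
Conditioning successively on $\F_{t-1},\dots,\F_0$ gives
\begin{equation}\label{eq:mgf}
\E\,e^{\theta F_t(\vv)}\le1 .
\end{equation}

\emph{All directions.} On $B$, the gradient $\nabla F_t(\vv)=\sum_{s\le t}(\varepsilon_s-2w_s)\vx_s+kA_t\vv$ has norm at most $Lt$, where $L=2M^2+k$. For any $\vv\in B$, the ball $(1-\frac1t)\vv+\frac1tB$ lies in $B$, fills a fraction $t^{-d}$ of its volume, and stays within distance $2/t$ of $\vv$. On this smaller ball, $F_t\ge F_t(\vv)-2L$. Hence
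\[
\max_{\vv\in B}e^{\theta F_t(\vv)}\le\frac{e^{2\theta L}\,t^d}{\operatorname{vol}(B)}\int_Be^{\theta F_t(\vv)}\,\mathrm d\vv .
\]
By \eqref{eq:mgf} and Fubini's theorem, the right side has mean at most $e^{2\theta L}t^d$. Markov's inequality gives
\[
\mathbb P\Big(\theta\max_{\vv\in B}F_t(\vv)>(d+2)\log t\Big)\le e^{2\theta L}\,t^{-2}.
\]
The Borel--Cantelli lemma now gives \eqref{eq:key}, with $K_1=(d+2)/\theta$ and $K_2=k/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:beta}}

\begin{proof}
Fix a sample path on which A2 holds and \eqref{eq:key} holds for large $t$. As $\dot\mu$ is uniformly continuous on bounded sets, there are $\kappa,\rho\in(0,1]$ such that $\dot\mu(\vb^\top\vx_s)\ge\kappa$ for all $s$ whenever $\|\vb-\vb_0\|\le\rho$.

The left side of \eqref{eq:mqle} is the gradient of the quasi-likelihood
\[
\mathcal L_t(\vb)=\sum_{s=1}^t\big(y_s\vb^\top\vx_s-\psi(\vb^\top\vx_s)\big),\qquad\psi'=\mu ,
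\]
which is concave because $\mu$ is increasing. For $\|\vd\|\le\rho$, the mean value theorem gives
\[
\vd^\top\vx_s\,\big[\mu\big((\vb_0+\vd)^\top\vx_s\big)-\mu(\vb_0^\top\vx_s)\big]\ge\kappa\,(\vd^\top\vx_s)^2 .
\]
Therefore, for large $t$,
\[
\kappa\,\vd^\top\nabla\mathcal L_t(\vb_0+\vd)\le\sum_{s=1}^t\big(\kappa\varepsilon_s\vd^\top\vx_s-\kappa^2(\vd^\top\vx_s)^2\big)=S_t(\kappa\vd)\le K_1\log t-K_2\kappa^2A_t\|\vd\|^2 .
\]
Define $\rho_t>0$ by $\rho_t^2=2K_1\log t/(K_2\kappa^2A_t)$. By \eqref{eq:A}, $\rho_t\to0$, so eventually $\rho_t\le\rho$. The last display then shows that $\mathcal L_t$ has a strictly negative outward slope at every point of the sphere $\|\vb-\vb_0\|=\rho_t$.

It follows that the maximum of $\mathcal L_t$ over the enclosed ball is attained in the interior, where it solves \eqref{eq:mqle}. By concavity, the slope along each ray from $\vb_0$ stays negative beyond the sphere. So every solution lies in the ball, and $\|\hat\vb_t-\vb_0\|\le\rho_t$.
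\end{proof}

\subsection{Proof of Corollary~\ref{cor:eig}}

\begin{proof}
Apply Proposition~\ref{prop:S} to the same inputs $\vx_s$, with the zero sequence in place of $\varepsilon_s$. For unit vectors $\vv$, \eqref{eq:key} reads $\vv^\top V_t\vv\ge K_2A_t-K_1\log t$, and $\log t=o(A_t)$. The assumed error bound then gives the rate in Proposition~\ref{prop:beta}, which is all that Appendix~\ref{app:main} needs from the estimates.
\end{proof}

\section{Unbounded Noise}\label{app:moments}

This appendix is not used above. It removes the bound on the demand noise. The extra ingredient is the recursion of \citet{LW}, whose argument we give in full. Let $\mathcal G_{t-1}=\sigma(\F_{t-1},\vx_t)$.

\begin{proposition}
Theorem~\ref{thm:main} remains true if $|\varepsilon_t|\le\varepsilon_{\max}$ is replaced by the conditions that, almost surely, $\E[\varepsilon_t^2\mid\mathcal G_{t-1}]\le\sigma^2$ for all $t$ and $\sup_t\E[|\varepsilon_t|^\gamma\mid\mathcal G_{t-1}]<\infty$ for some $\gamma>2$.
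\end{proposition}

We use Chow's convergence theorem \citep[Theorem~2.17]{HH}: for $1<q\le2$, a series of martingale differences $D_t$ converges almost surely on the event $\sum_t\E[|D_t|^q\mid\mathcal G_{t-1}]<\infty$. It has the following consequence. If $h_t\ge0$ is $\mathcal G_{t-1}$-measurable and $\E[|D_t|^q\mid\mathcal G_{t-1}]\le Ch_t$ for a finite random $C$, then
\begin{equation}\label{eq:chow}
\sup_t\sum_{s\le t}(D_s-h_s)<\infty\qquad\text{almost surely}.
\end{equation}
Indeed, with $H_t=1+\sum_{s\le t}h_s$ we have $\sum_th_t/H_t^q\le\int_1^\infty z^{-q}\,\mathrm dz<\infty$, so $\sum_tD_t/H_t$ converges. If $H_t\to\infty$, Kronecker's lemma gives $\sum_{s\le t}D_s=o(H_t)$. Otherwise $\sum_tD_t$ converges by Abel's test.

\begin{proof}
It suffices to prove \eqref{eq:key} with random constants. Let $W_t=I+V_t$, $Z_t=\sum_{s\le t}\varepsilon_s\vx_s$ and $Q_t=Z_t^\top W_t^{-1}Z_t$. Since $2\vv^\top Z_t\le Q_t+\vv^\top W_t\vv$, for $\vv\in B$ we have
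\[
S_t(\vv)=\vv^\top Z_t-\vv^\top V_t\vv\le\tfrac12(Q_t+1)-\tfrac12\lambda_{\min}(t)\|\vv\|^2 .
\]
The eigenvalue bound of Corollary~\ref{cor:eig} places no condition on the noise. So it remains to show that $Q_t=\Oh(\log t)$.

Put $\ell_t=\vx_t^\top W_t^{-1}\vx_t$ and $g_t=\vx_t^\top W_t^{-1}Z_{t-1}$, both of which are $\mathcal G_{t-1}$-measurable. As $1-\ell_t=\det W_{t-1}/\det W_t$, we have $0\le\ell_t<1$ and
\[
\sum_{s\le t}\ell_s\le\log\det W_t\le d\log(1+tx_{\max}^2).
\]
The Sherman--Morrison formula gives
\[
Q_t-Q_{t-1}=2\varepsilon_tg_t-\frac{g_t^2}{1-\ell_t}+\ell_t\varepsilon_t^2\le\big(2\varepsilon_tg_t-g_t^2\big)+\big(D_t-\ell_t\big)+(1+\sigma^2)\ell_t ,
\]
where $D_t=\ell_t(\varepsilon_t^2-\E[\varepsilon_t^2\mid\mathcal G_{t-1}])$. Apply \eqref{eq:chow} to $2\varepsilon_tg_t$, with $q=2$ and $h_t=g_t^2$. Apply it again to $D_t$, with $q=\min\{\gamma/2,2\}$ and $h_t=\ell_t$. The partial sums of both bracketed terms are then bounded above, and so $Q_t\le\Oh(1)+(1+\sigma^2)\sum_{s\le t}\ell_s=\Oh(\log t)$.
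\end{proof}

\end{document}
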